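\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Inventory Control with Unknown Demand and Any Lead Time: Sharp Regret of a Newsvendor-based Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm stocks a nonperishable item while learning its demand distribution, of which only an upper limit $\bar d$ is known. For immediate delivery, Katehakis, Yang, and Zhou bounded the worst $T$-period regret of the empirical newsvendor policy by $O(T^{1/2+\epsilon})$. We show that leftover stock costs this policy at most $(h+b)\bar d$ in total, whatever the horizon and the distribution. Here $h$ and $b$ are the holding and backlogging rates. Its worst regret is $c_*\bar d\sqrt{hbT}+O(1)$ with $c_*\approx0.265$, which is minimax up to an additive constant. We then allow any lead time $L$, with backlogging. Writing $m=L+1$, the minimax regret is of the order
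\[
\bar d\cdot\Big[\sqrt{mT}+m^{3/2}\ln\big(1+\sqrt{T/m}\big)\Big]
\]
simultaneously in $\bar d$, $L$, and $T$, with no logarithmic gap. For every $L$ we also find the exact limiting coefficient of $\sqrt T$. One newsvendor-based policy attains both the order and the coefficient.

\vspace*{3mm}\noindent{\bf Keywords: }Inventory Control; Newsvendor; Lead Time; Minimax Regret; Random Walk; $U$-statistic
\end{abstract}

\section{Introduction}

A firm that does not know its demand distribution must learn it while placing orders. Two features make this harder than repeated estimation. When items do not perish, an excessive order stays on the books until demand removes it. When deliveries take time, each order must cover the demand of several periods, and estimation errors are magnified. The customary measure of the resulting loss is regret: the expected cost of a policy over $T$ periods, less that of the best policy for the true distribution.

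Katehakis, Yang, and Zhou \cite{KYZ15} studied this problem with immediate delivery and demand in $\{0,1,\ldots,\bar d\}$. Their policy orders up to the empirical newsvendor quantile whenever leftover stock permits. Their main result, Theorem 2, bounds its worst regret by $E_\epsilon+F_\epsilon T^{1/2+\epsilon}$ for every $\epsilon>0$. This is to be compared with the lower bound of order $\sqrt T$ in Besbes and Muharremoglu \cite{BM13}. They listed the removal of $\epsilon$ and the treatment of lead times as open matters. Their later article \cite{KYZ20} adds pricing; to our knowledge, its bound for nonperishable items still exceeds $\sqrt T$ by logarithmic factors.

When stock is not carried over, the empirical quantile is well understood. Besbes and Mouchtaki \cite{BM23} computed its exact worst relative regret and showed that two-point distributions are the hardest. Lyu et al.\ \cite{LYZZ24} and Chen and Ma \cite{CM24} related its additive regret to the growth of the distribution function near the critical quantile. We borrow from this literature the practice of writing regret as an integral over stock levels.

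When stock is carried over, gradient policies achieve regrets of order $\sqrt T$, in some cases up to logarithms. See Huh and Rusmevichientong \cite{HR09}, who viewed excess stock as a queue, and Hihat et al.\ \cite{HGGB23} and Pineci and Xu \cite{PX26}, who allow adversarial demand. These policies need only sales data, whereas ours observes demand. On the other hand, their guarantees assume that demand does not vanish, and they weaken as demand becomes rare.

For backlogging with lead time $L$, the best regret bound we know is due to Amiri, Sinclair, and Udenio \cite{ASU26}. They treat sub-Gaussian and possibly changing demand, and charge each chosen level its steady-state cost. For stationary demand their bound is $(L+1)\sqrt T$ times logarithmic factors, and their lower bound matches it in $T$. Agrawal and Jia \cite{AJ22} and Chen et al.\ \cite{CJZZ22} handle lead times under lost sales, a different model in which the benchmark is a restricted class of policies.

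We obtain three results. Let $m=L+1$.

First, for $L=0$, the cost of leftover stock under the policy of \cite{KYZ15} is at most $(h+b)\bar d$. The corresponding bound there was of order $T^{1/2+\epsilon}$. It follows that the worst regret is at most $c_*\bar d\sqrt{hbT}$ plus a constant. No policy does better by more than a constant, even if it may discard stock for free.

Second, we determine the order of the minimax regret for all $L$ and $T$. For large $m$, and per unit of $\bar d$, there are three phases:
\[
m\sqrt T\ \text{ for }T\le m,\qquad
m^{3/2}\ln\frac{2T}{m}\ \text{ for }m\le T\le m^2\ln^2m,\qquad
\sqrt{mT}\ \text{ afterwards}.
\]
Thus, for bounded demand, linear dependence on the lead time is necessary only for horizons no longer than the order of the lead time.

Third, for each $L$ we compute the limit of the minimax regret divided by $\sqrt T$. It always lies between $0.22\,\bar d\sqrt{hbm}$ and $0.265\,\bar d\sqrt{hbm}$.

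Section~\ref{model} sets up the problem and the policy. Sections~\ref{zero}, \ref{universal}, and~\ref{exact} present the three results in turn, and Section~\ref{end} concludes. Proofs are collected in the appendices.

\section{Problem and Policy}\label{model}

Demands $D_1,D_2,\ldots$ are independent draws from an unknown distribution $f$ on $[0,\bar d]$. They are observed, and unmet demand is backlogged. An order placed in period $t$ arrives at the start of period $t+L$, where $L\ge0$ is an integer. The holding and backlogging rates are $h,b>0$. As in \cite{KYZ15}, linear purchasing costs cancel after a terminal settlement. Put
\[
m=L+1,\qquad \beta=\frac{b}{h+b},\qquad \Gamma=(h+b)\bar d .
\]

Let $y_t$ be the inventory position after ordering in period $t$, that is, stock on hand and on order less backlog. The system starts empty. An adaptive policy chooses $y_t$ from $D_1,\ldots,D_{t-1}$, possibly at random, subject to
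\begin{equation}\label{feas}
y_1\ge0,\qquad y_t\ge y_{t-1}-D_{t-1}.
\end{equation}
The net inventory at the end of period $t+L$ is $y_t-D_t-\cdots-D_{t+L}$. Let $G$ be the distribution function of $S=D_1+\cdots+D_m$. The expected cost of period $t+L$ is then $\E[Q_f(y_t)]$, where
\[
Q_f(y)=\E[h(y-S)^++b(S-y)^+].
\]
No policy affects the costs of the first $L$ periods. With $y^*=\min\{x:G(x)\ge\beta\}$, we have
\begin{equation}\label{q}
q_f(y)\equiv Q_f(y)-Q_f(y^*)=(h+b)\int_{y^*}^{y}(G(x)-\beta)\,dx\ge0 .
\end{equation}
The choice $y_t\equiv y^*$ satisfies (\ref{feas}), so it is optimal when $f$ is known. The regret over $T$ decisions and its minimax value are
\[
R^T_f(\by)=\sum_{t=1}^T\E[q_f(y_t)],\qquad R^T_*=\inf_{\by}\sup_fR^T_f(\by).
\]
Our upper bounds hold for all $f$ on $[0,\bar d]$. Our lower bounds use only distributions on $\{0,\bar d\}$ and never use (\ref{feas}). Hence every theorem also holds for the discrete class of \cite{KYZ15}.

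The policy we study computes a target $\hat y_t$ and sets
\begin{equation}\label{policy}
y_1=\hat y_1=0,\qquad y_t=\hat y_t\vee(y_{t-1}-D_{t-1}).
\end{equation}
Once $n\ge m$ demands have been seen, it estimates $G$ from all sums of $m$ distinct observations:
\begin{equation}\label{target}
\hat G_n(x)=\binom nm^{-1}\sum_{I\subset\{1,\ldots,n\},\,|I|=m}\one\Big(\sum_{i\in I}D_i\le x\Big),\qquad
\hat y_{n+1}=\min\{x:\hat G_n(x)\ge\beta\}.
\end{equation}
This $U$-statistic estimator of a convolution is classical; see Frees \cite{F86}.

Before then, the policy aims low on purpose. Let $H=m\wedge T$ and $X_r=D_1+\cdots+D_r$. For $1\le n<H$, let $r$ be the largest of $1,2,4,\ldots$ not exceeding $n$, and set
\begin{equation}\label{startup}
\hat y_{n+1}=\bar d\cdot\Big\lfloor\frac mr\Big(\frac{X_r}{\bar d}-a_r\Big)^+\Big\rfloor,\qquad a_r=1+\sqrt{r\ln(H/r)} .
\end{equation}

From now on $\by$ denotes the policy (\ref{policy})--(\ref{startup}). It does not depend on $T$ when $T\ge m$. Its orders are integers when $\bar d$ and the demands are. For $L=0$, rule (\ref{startup}) is never used and $\by$ is the policy of \cite{KYZ15}. As explained there, that case also covers lost sales with observed demand.

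One constant recurs below. With $\Phi$ the standard normal distribution function, let
\begin{equation}\label{cstar}
\psi(\theta)=\theta\int_0^1\Phi(-\theta\sqrt s)\,ds,\qquad c_*=\max_{\theta\ge0}\psi(\theta).
\end{equation}
Extending the integral to $+\infty$ gives $\psi(\theta)\le1/(2\theta)$, so the maximum is attained at some $\theta_*>0$. Numerically, $\theta_*\approx1.25$ and $c_*\approx0.2649$.

\section{Immediate-delivery Bound}\label{zero}

Let $L=0$. Following \cite{KYZ15}, split the regret into
\[
R^{T1}_f(\by)=\sum_{t=1}^T\E[q_f(\hat y_t)]\qquad\text{and}\qquad
R^{T2}_f(\by)=\sum_{t=1}^T\E[Q_f(y_t)-Q_f(\hat y_t)].
\]
The first part is due to estimation and the second to leftover stock. A normal approximation at each stock level handles the first.

\begin{proposition}\label{p1}
There is an absolute constant $A$ such that, for $L=0$ and all $f$ and $T$,
\[R^{T1}_f(\by)\le c_*\bar d\sqrt{hbT}+A\Gamma .\]
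\end{proposition}

The second part does not grow with $T$.

\begin{proposition}\label{p2}
For $L=0$,
\[(h\vee b)\,\bar d\le\sup_{f,T}R^{T2}_f(\by)\le(h+b)\,\bar d .\]
\end{proposition}

The reason is a cancellation. Take a level $x$ with $G(x)>\beta$, and let $p=\PP[D_1>x]$. An unwanted unit at this level waits $1/p$ periods on average for a demand large enough to remove it. But only such a demand can push the target above $x$, and this contributes a factor $p$. What remains is the time a random walk spends near zero. We bound it by $1/(G(x)-\beta)$, while the unit costs $(h+b)(G(x)-\beta)$ per period. Appendix~\ref{appA} has the details. Adding the two propositions gives our first theorem.

\begin{theorem}\label{t1}
For $L=0$ and all $T$,
\[\sup_fR^T_f(\by)\le c_*\bar d\sqrt{hbT}+(A+1)(h+b)\bar d .\]
\end{theorem}

Proposition~\ref{p8} below gives $R^T_*\ge c_*\bar d\sqrt{hbT}-O(1)$. So the policy of \cite{KYZ15}, which knows neither $T$ nor $\bar d$, is minimax up to an additive constant.

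\section{Universal Bound}\label{universal}

Now let $L$ be arbitrary. The letters $c$ and $C$ denote positive constants that depend on $\beta$ alone and may change from line to line. Define
\[
\Psi(m,T)=\sqrt{mT}+m^{3/2}\ln\big(1+\sqrt{T/m}\big).
\]

Let $u(x)=|G(x)-\beta|$. Let $\chi(x)=1$ for $x<y^*$ and $\chi(x)=-1$ for $x\ge y^*$. Call a target $\hat y$ \emph{wrong at $x$} if $\hat y\le x<y^*$ or $y^*\le x<\hat y$. By (\ref{q}) and (\ref{target}), for $n\ge m$,
\begin{equation}\label{wrong}
\begin{gathered}
q_f(\hat y)=(h+b)\int u(x)\,\one(\hat y\text{ is wrong at }x)\,dx,\\
\hat y_{n+1}\text{ is wrong at }x\ \Longrightarrow\ \chi(x)(\hat G_n(x)-G(x))\ge u(x).
\end{gathered}
\end{equation}
Because of leftover stock, we must control all recent targets at once. Fix $\eta\in(0,1/2]$, a parameter of the analysis only. For $n\ge m$, define
\[
E_n(x)=\big\{\chi(x)(\hat G_i(x)-G(x))\ge u(x)\text{ for some }i\text{ with }m\vee(1-\eta)n\le i\le n\big\},
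\]
\[
\Lambda_n=(h+b)\int_0^{m\bar d}u(x)\,\PP[E_n(x)]\,dx .
\]

\begin{proposition}\label{p3}
For all $f$ and $n\ge m$,
\[\Lambda_n\le C\Gamma\Big(\sqrt{\frac mn}+\frac{m^{3/2}}n\Big).\]
\end{proposition}

The range of $S$ has length $m\bar d$. However, a sum of bounded demands cannot keep its distribution function close to $\beta$ over a long interval. This saves a factor of $m$ in the first term. The next result controls all earlier targets, with no lower bound on mean demand.

\begin{proposition}\label{p4}
For all $f$ and $T$,
\[
R^T_f(\by)\le\sum_{n=m}^{T-1}\Lambda_n+C\Gamma m\sqrt H+\one(T>m)\cdot\frac{C\Gamma}{\eta}\,m^{3/2}\sqrt{\ln(2+T/m)} .
\]
\end{proposition}

The caution in (\ref{startup}) matters here. Suppose instead that the firm always targeted the $\beta$-quantile of the $m$-fold convolution of the empirical distribution. Let demand be $0$ or $\bar d$ with equal chances. With probability $1/2$ the position would jump to $m\bar d$ in period 2 and then stay at or above $3m\bar d/4$ for $m/4$ periods. For large $m$, the regret at $T=m$ would be of order $m^2$ rather than $m^{3/2}$.

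Both terms of $\Psi$ are unavoidable. The first arises when positive demand occurs about once per lead time. The second arises when demand is frequent and its mean has to be learned.

\begin{proposition}\label{p5}
For all $L$ and $T$, we have $R^T_*\ge c\,\Gamma\,\Psi(m,T)$.
\end{proposition}

Appendix~\ref{appB} proves these propositions and deduces the following.

\begin{theorem}\label{t2}
There are $c,C>0$, depending only on $\beta$, such that for all $\bar d>0$, $L\ge0$, and $T\ge1$,
\[
c\,\Gamma\,\Psi(m,T)\le R^T_*\le\sup_fR^T_f(\by)\le C\,\Gamma\,\Psi(m,T).
\]
\end{theorem}

\section{Exact Long-run Bound}\label{exact}

We now fix $L$ and let $T$ grow. For $k=0,\ldots,m-1$, let $p_k\in(0,1)$ be the unique solution of $\PP[\mathrm{Bin}(m,p_k)\le k]=\beta$. Define
\begin{equation}\label{kappa}
\kappa_m=\max_{0\le k\le m-1}\ m\binom{m-1}{k}p_k^{\,k+1/2}(1-p_k)^{m-k-1/2}.
\end{equation}
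In particular $\kappa_1=\sqrt{\beta(1-\beta)}$, so that $\Gamma\kappa_1=\bar d\sqrt{hb}$. For $\beta=1/2$ and $L=0,1,2$, the values of $\kappa_m$ are about $0.500$, $0.644$, and $0.765$.

The limiting standard deviation of $\sqrt n\,\hat G_n(x)$ is
\[
\omega_f(x)=m\sqrt{\Var\big(\PP[S\le x\mid D_1]\big)} .
\]
Only the levels at which $G$ equals $\beta$ contribute to the leading term of the regret.

\begin{proposition}\label{p6}
For every $L$,
\[
\limsup_{T\to\infty}\ \sup_f\frac{R^T_f(\by)}{\sqrt T}\le c_*(h+b)\sup_f\int_{\{x:\,G(x)=\beta\}}\omega_f(x)\,dx .
\]
\end{proposition}

The supremum on the right can be evaluated. A flat piece of $G$ longer than $\bar d/2$ forces the event $\{S\le x\}$ to be binomial, and a shorter piece is never competitive.

\begin{proposition}\label{p7}
For every $L$,
\[
\max_f\int_{\{x:\,G(x)=\beta\}}\omega_f(x)\,dx=\bar d\,\kappa_m,\qquad
\ln2\le\frac{\kappa_m^2}{m\beta(1-\beta)}\le1 .
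\]
\end{proposition}

Perturbing the maximizing distribution gives a matching lower bound. The argument is a sequential form of the local testing argument familiar from treatment choice; see Hirano and Porter \cite{HP09}.

\begin{proposition}\label{p8}
There is a constant $B$, depending only on $m$ and $\beta$, such that for all $T$,
\[R^T_*\ge\Gamma\,(c_*\kappa_m\sqrt T-B).\]
\end{proposition}

The three propositions, proved in Appendix~\ref{appC}, together give our last theorem.

\begin{theorem}\label{t3}
For every lead time $L$,
\[
\lim_{T\to\infty}\frac{R^T_*}{\sqrt T}=\lim_{T\to\infty}\ \sup_f\frac{R^T_f(\by)}{\sqrt T}=c_*(h+b)\,\bar d\,\kappa_{L+1}.
\]
The ratio of this limit to $c_*\bar d\sqrt{hb(L+1)}$ lies in $[\sqrt{\ln2},1]$.
\end{theorem}

\section{Concluding Remarks}\label{end}

For bounded, observed, and backlogged demand, we have found the order of the minimax regret for every lead time and horizon, and its leading coefficient for every lead time. Since our lower bounds allow free disposal, nonperishability changes neither. With immediate delivery it changes the minimax regret only by a bounded amount.

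Some questions remain. For $L\ge1$ our upper bound has a remainder $o(\sqrt T)$, and we do not know whether it is $O(1)$. We have not optimized the dependence on $\beta$ in Theorem~\ref{t2}. Censored observations and setup costs are outside our analysis.

\newpage
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\medskip
By rescaling, we take $\bar d=1$ and $h+b=1$ throughout. We drop the subscript $f$ when no confusion can arise, and write $|\cdot|$ for the Lebesgue measure of a set of levels.

We use two normal approximations (Petrov \cite{P95}, Chapter 5). Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with mean 0, variance $s^2>0$, and $|\xi_i|\le1$, so that $\E|\xi_i|^3\le s^2$. The Berry--Esseen inequality and Nagaev's nonuniform version give, with an absolute constant $K$,
\begin{align}
\big|\PP[\xi_1+\cdots+\xi_n\le zs\sqrt n]-\Phi(z)\big|&\le\frac1{s\sqrt n}&&(z\in\mathbb R),\tag{BE}\label{BE}\\
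\PP[\xi_1+\cdots+\xi_n\ge zs\sqrt n]-\Phi(-z)&\le\frac{K}{s\sqrt n\,(1+z)^3}&&(z\ge0).\tag{N}\label{N}
\end{align}

\section{Proofs of Section~\ref{zero}}\label{appA}

\noindent{\bf Proof of Proposition~\ref{p1}: }Period 1 contributes at most 1. Fix $x\in[0,1)$, and write $u=u(x)$, $s^2=G(x)(1-G(x))$, and $s_0^2=\beta(1-\beta)$. By (\ref{wrong}), the contribution of level $x$ to the other periods is at most
\[
J(x)=u\sum_{n=1}^{T-1}\PP[\chi(x)(\hat G_n(x)-G(x))\ge u].
\]
This vanishes if $u=0$ or $s=0$. Otherwise apply (\ref{N}) with $z=u\sqrt n/s$. Both resulting terms decrease in $n$, so the sums are bounded by integrals. With $\theta=u\sqrt T/s$,
\[
J(x)\le u\int_0^T\Phi(-u\sqrt t/s)\,dt+K\int_0^\infty\frac{2\,dz}{(1+z)^3}=s\sqrt T\,\psi(\theta)+K .
\]
Since $s^2-s_0^2\le u$, we have $s\le s_0+u/s$. Using $\psi(\theta)\le c_*$ and $\psi(\theta)\le1/(2\theta)$,
\[
s\sqrt T\,\psi(\theta)\le s_0\sqrt T\,\psi(\theta)+\theta\psi(\theta)\le c_*s_0\sqrt T+1/2 .
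\]
Integration over $x$ proves the claim with $A=K+3/2$.\qed

\noindent{\bf Proof of Proposition~\ref{p2}: }\emph{Step 1: separating the levels.} Define sets $B_1=\emptyset$ and
\[
B_{t+1}=[0,\hat y_{t+1})\cup\big(B_t\setminus[0,D_t)\big).
\]
Then $|B_{t+1}|\ge\hat y_{t+1}\vee(|B_t|-D_t)$, and induction gives $y_t\le|B_t|$. So $B_t\setminus[0,\hat y_t)$ is a subset of $[\hat y_t,1)$ with measure at least $y_t-\hat y_t$. Because $(G-\beta)^+$ is nonnegative and nondecreasing,
\begin{equation}\label{rearr}
Q(y_t)-Q(\hat y_t)\le\int_{\hat y_t}^{y_t}(G(x)-\beta)^+dx\le\int_{B_t\setminus[0,\hat y_t)}(G(x)-\beta)^+dx .
\end{equation}
Fix $x$ with $G(x)>\beta$. Put $\alpha=1-\beta$, $p=1-G(x)$, and $u=\alpha-p>0$. Call period $t$ \emph{stale} if $x\in B_t$ and $\hat y_t\le x$. By (\ref{rearr}), the upper bound follows if the expected number of stale periods is at most $1/u$. If $p=0$ there are almost surely none, so let $p>0$.

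\emph{Step 2: a random walk.} Let $W_n=\sum_{i=1}^n(\one(D_i>x)-\alpha)$, with $W_0=0$. This walk moves up by $\beta$ with probability $p$, and otherwise down by $\alpha$. For all $n\ge0$, we have $\hat y_{n+1}>x$ exactly when $W_n>0$. Set
\[
N=\sum_{n\ge0}\PP[-\beta<W_n\le0],\qquad N'=\sum_{n\ge0}\PP[0<W_n\le\alpha].
\]
By Hoeffding's inequality, these series converge locally uniformly in $p\in(0,\alpha)$. The expected number of entries of the walk into $(0,\infty)$ is $pN$, and that of exits is $(1-p)N'$. As $W_n\to-\infty$, the two are equal. Hence $N+N'=N/(1-p)$.

Suppose a maximal run of stale periods begins at $t$. Then $x\in B_{t-1}$ and $t-1$ is not stale, so $\hat y_{t-1}>x\ge\hat y_t$. This is an exit of the walk, an event determined by $D_1,\ldots,D_{t-1}$. The last period of the run is no later than the first $t'\ge t$ with $D_{t'}>x$. So each exit produces at most $1/p$ stale periods in conditional expectation. The expected number of stale periods is therefore at most $pN/p=N$.

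\emph{Step 3: $N\le1/u$.} Let $\tau=\min\{n\ge1:W_n\le0\}$. The Sparre Andersen identity (Feller \cite{F71}, Section XII.7) states that
\[
\ln\E[\tau]=\sum_{n\ge1}\frac{\PP[W_n>0]}n .
\]
Regard both sides as functions of $p\in(0,\alpha)$. Differentiating a binomial tail gives
\[
\frac{d}{dp}\PP[W_n>0]=n\,\PP[-\beta<W_{n-1}\le\alpha].
\]
Thus $\ln\E[\tau]$ has derivative $N+N'$. By Wald's identity, $\E[\tau]=\gamma/u$, where $\gamma=\gamma(p)=-\E[W_\tau]$. Consequently
\begin{equation}\label{Nid}
\frac N{1-p}=\frac1u+\frac{\gamma'}\gamma .
\end{equation}

The step at time $\tau$ is downward, so $\alpha-\gamma=\E[W_{\tau-1}]$. The variable $W_{\tau-1}$ lies in $[0,\alpha]$ and vanishes if the first step is downward. Hence $\alpha-\gamma\le p\alpha$ and $\gamma\ge(1-p)\alpha$. Next, sum over the possible paths up to time $\tau-1$, a collection that does not depend on $p$. If such a path has $n$ steps, $j$ of them upward, then $j\ge n\alpha$, and
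\[
\frac{\alpha-\gamma}{1-p}=\sum_{\text{paths}}(j-n\alpha)\,p^j(1-p)^{n-j}.
\]
Every term is nondecreasing on $(0,\alpha)$ because $j\ge n\alpha$. The left side therefore has a nonnegative derivative, which means $(1-p)\gamma'\le\alpha-\gamma$. Now (\ref{Nid}) and $u\le1-p$ yield
\[
N\le\frac{1-p}u+\frac{\alpha-\gamma}\gamma\le\frac{1-p}u+\frac p{1-p}\le\frac1u .
\]

\emph{Step 4: the lower bound.} Let demand be Bernoulli with mean $p\in(0,\alpha)$. Then $B_t=[0,y_t)$, and (\ref{rearr}) is an equality. After an exit, the walk decreases until the next positive demand, so the stale run has mean length exactly $1/p$. Hence $R^{T2}_f(\by)\to uN$ as $T\to\infty$. The paths with no upward step give $N\ge\sum_{0\le n<\beta/\alpha}(1-p)^n$. Letting $p\downarrow0$ shows that the supremum is at least $\alpha\lceil\beta/\alpha\rceil\ge\alpha\vee\beta$.\qed

\section{Proofs of Section~\ref{universal}}\label{appB}

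Let $\beta_0=\beta\wedge(1-\beta)$, $\mu=\E[D_1]$, and $v=\Var(D_1)$. Note that $v\le\mu\wedge(1/4)$. Let $\sigma^2=mv$ be the variance of $S$.

\begin{lemma}\label{shape}
For every $f$ and $m$:

\noindent(a) $\int G(1-G)\,dx\le\sigma$ and $|y^*-m\mu|\le C\sigma$;

\noindent(b) $|y^*-m\mu-\sigma\Phi^{-1}(\beta)|\le C$;

\noindent(c) $|\{x:u(x)\le\varepsilon\}|\le C_0(1+\varepsilon\sqrt m)$ for $0<\varepsilon\le\beta_0/2$, where $C_0$ depends only on $\beta$.
\end{lemma}

\noindent{\bf Proof: }The integral in (a) is $\E|S-S'|/2$ for an independent copy $S'$ of $S$, and so is at most $\sigma$. Both $\PP[S\le y^*]$ and $\PP[S\ge y^*]$ are at least $\beta_0$. Chebyshev's inequality thus gives $|y^*-m\mu|\le\sigma/\sqrt{\beta_0}$.

If $\sigma<4/\beta_0$, then (b) follows from (a). So does (c), since $G(1-G)\ge\beta_0^2/4$ on the set in question.

Let $\sigma\ge4/\beta_0$, and put $z(x)=(x-m\mu)/\sigma$. By (\ref{BE}), $|G(x)-\Phi(z(x))|\le1/\sigma\le\beta_0/4$ for all $x$. Since $G(y^*-)\le\beta\le G(y^*)$, we get $|\Phi(z(y^*))-\beta|\le1/\sigma$. Likewise, $u(x)\le\varepsilon$ implies $|\Phi(z(x))-\beta|\le\varepsilon+1/\sigma$. Both (b) and (c) follow because $\Phi^{-1}$ is Lipschitz on $[\beta_0/4,1-\beta_0/4]$.\qed

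We need two facts on $U$-statistics (Hoeffding \cite{H63}, Section 5; Serfling \cite{S80}, Chapter 5). First, $(\hat G_n(x))_{n\ge m}$ is a reverse martingale with mean $G(x)$. Second, with $k=\lfloor n/m\rfloor$, the variable $\hat G_n(x)$ is an average of variables each distributed as $\mathrm{Bin}(k,G(x))/k$. Hence $\Var(\hat G_n(x))\le G(x)(1-G(x))/k$ and $\E[e^{\lambda(\hat G_n(x)-G(x))}]\le e^{\lambda^2/(8k)}$ for all real $\lambda$. Doob's maximal inequality then gives, for either sign and $\varepsilon>0$,
\begin{equation}\label{max1}
\PP\big[\pm(\hat G_i(x)-G(x))\ge\varepsilon\text{ for some }i\ge n\big]\le e^{-2k\varepsilon^2}\wedge\frac{G(x)(1-G(x))}{k\varepsilon^2}.
\end{equation}
Applied to the nonnegative reverse martingale $1-\hat G_i(x)$, it also gives
\begin{equation}\label{max2}
\PP[\hat y_{i+1}>x\text{ for some }i\ge m]\le\frac{1-G(x)}{1-\beta}.
\end{equation}

\noindent{\bf Proof of Proposition~\ref{p3}: }The first index in $E_n(x)$ is $n_0=m\vee\lceil(1-\eta)n\rceil$. We use (\ref{max1}) at $n_0$, for which
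\begin{equation}\label{k}
k=\lfloor n_0/m\rfloor\ge n_0/(2m)\ge n/(4m).
\end{equation}
On the set $\{u>\beta_0/2\}$, use the second bound in (\ref{max1}). By Lemma~\ref{shape}(a), this set contributes at most $2\sigma/(\beta_0k)$ to $\Lambda_n$.

Divide the set $\{0<u\le\beta_0/2\}$ into the slices $j-1<u\sqrt k\le j$, for $j\ge1$. By the first bound in (\ref{max1}) and Lemma~\ref{shape}(c), they contribute at most
\[
\sum_{j\ge1}\frac j{\sqrt k}\,e^{-2(j-1)^2}\,C_0\big(1+j\sqrt{m/k}\big)\le C\Big(\frac1{\sqrt k}+\frac{\sqrt m}k\Big).
\]
The claim follows from $\sigma\le\sqrt m$ and (\ref{k}).\qed

\noindent{\bf Proof of Proposition~\ref{p4}: }Write $q=q^-+q^+$, where $q^-(y)=q(y\wedge y^*)$ and $q^+(y)=q(y\vee y^*)$. The function $q^-$ is nonincreasing and at most $(y^*-y)^+$. The function $q^+$ is nondecreasing and at most $(y-y^*)^+$. Iterating (\ref{policy}) gives
\begin{equation}\label{unroll}
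y_{n+1}=\max_{0\le i\le n}\big(\hat y_{i+1}-D_{i+1}-\cdots-D_n\big).
\end{equation}
Let $Y=\max_{t\le H}\hat y_t$ and $Z=(Y-y^*)^+$.

\emph{Step 1: overshoot of the start-up targets.} For a power of two $r<H$, let $\phi(x)=(x-r\mu-a_r)^+$. Since $D_i$ is independent of $X_r-D_i$,
\begin{align*}
\E[\phi(X_r)^2]&\le\E[(X_r-r\mu)\phi(X_r)]
=\sum_{i=1}^r\E\big[(D_i-\mu)\big(\phi(X_r)-\phi(X_r-D_i+\mu)\big)\big]\\
&\le\sum_{i=1}^r\E\big[(D_i-\mu)^2\,\one(X_r-D_i+1>r\mu+a_r)\big]\\
&\le rv\,\PP[X_r-r\mu>a_r-1]\le rv\,(r/H)^2 .
\end{align*}
The last step is Hoeffding's inequality. By (\ref{startup}),
\[
Z\le|y^*-m\mu|+\max_r\frac mr(X_r-r\mu-a_r)^+,
\]
an empty maximum being 0. The powers of two below $H$ sum to less than $2H$. Using Lemma~\ref{shape}(a) and $H\le m$, we obtain
\begin{equation}\label{Z}
\E[Z^2]\le Cmv+2m^2v\sum_r\frac r{H^2}\le\frac{Cm^2v}H .
\end{equation}

\emph{Step 2: the periods $t\le H$.} Here $\hat y_t\le y_t\le Y$, so $q(y_t)\le(y^*-\hat y_t)^++Z$. By (\ref{Z}), $H\,\E[Z]\le Cm\sqrt H$. Also $y^*-\hat y_1\le m$. For $1\le n<H$, the $r$ in (\ref{startup}) satisfies $n/2<r\le n$, and
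\[
\E[(y^*-\hat y_{n+1})^+]\le|y^*-m\mu|+1+\frac mr\big(\E|X_r-r\mu|+a_r\big)\le Cm\sqrt{\frac{\ln(2eH/n)}n}.
\]
The sum over $n$ is at most $Cm\sqrt H\int_0^1\sqrt{\ln(2e/s)/s}\,ds$, and the integral is finite. So the first $H$ periods contribute at most $Cm\sqrt H$. This finishes the proof if $T\le m$.

Now let $T>m$, so that $H=m$, and consider a period $n+1$ with $n\ge m$. Call an index $i$ in (\ref{unroll}) \emph{initial} if $i<m$, \emph{old} if $m\le i<(1-\eta)n$, and \emph{recent} otherwise. Then $q^+(y_{n+1})$ is at most the sum of three terms, namely $q^+$ of the maximum in (\ref{unroll}) over each class. An empty class contributes 0. Also $q^-(y_{n+1})\le q^-(\hat y_{n+1})$. By (\ref{wrong}),
\[
\E\Big[q^-(\hat y_{n+1})+\max_{i\text{ recent}}q^+(\hat y_{i+1})\Big]\le\Lambda_n .
\]
It remains to treat the other two classes.

\emph{Step 3: initial indices.} Their term is at most $(Z-D_m-\cdots-D_n)^+$, and $Z$ is independent of $D_m,D_{m+1},\ldots$. If $\mu=0$ then $Z=0$. Otherwise, by Wald's identity, the number of these demands needed to reach a total of $Z$ has conditional mean at most $(Z+1)/\mu$. Hence
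\[
\sum_{n\ge m}\E[(Z-D_m-\cdots-D_n)^+]\le\frac{\E[Z^2]+\E[Z]}\mu .
\]
By (\ref{Z}), $\E[Z^2]\le Cm\mu$. Since $a_r\ge1$, the event $Z>0$ requires $X_m>1$, which has probability at most $m\mu$. The Cauchy--Schwarz inequality then gives $\E[Z]\le Cm\mu$. So the initial indices contribute at most $Cm$ in total.

\emph{Step 4: old indices.} Let $j=\lfloor\eta n/m\rfloor$. Divide the last $jm$ of the demands $D_1,\ldots,D_n$ into $j$ blocks of length $m$. Let $M_j$ be the largest block sum, with $M_0=0$. Let $V$ be the largest old target, or 0 if there is none. Every old $i$ satisfies $i<n-jm$. Hence $V$ is independent of $M_j$, and the term of the old class is at most $(V-M_j-y^*)^+$.

For $j=0$, (\ref{max2}) and Lemma~\ref{shape}(a) bound its mean by $\E[(S-y^*)^+]/(1-\beta)\le C\sqrt m$. For $j\ge1$, its mean is at most
\[
\E[(V-M_j)^+]=\int_0^m\PP[V>x]\,G(x)^j\,dx\le\frac1{1-\beta}\int_0^m(1-G(x))\,G(x)^j\,dx .
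\]
These integrals telescope. Let $J=\lfloor T/m\rfloor$, and let $S_1,S_2,\ldots$ be independent copies of $S$. Then
\[
\sum_{j=1}^J\int_0^m(1-G)G^j\,dx=\int_0^m(G-G^{J+1})\,dx=\E\Big[\max_{l\le J+1}S_l\Big]-m\mu\le\sqrt{\frac{m\ln(J+1)}2}.
\]
The last inequality is the usual bound on a maximum that follows from $\E[e^{\lambda(S-m\mu)}]\le e^{m\lambda^2/8}$. Each value of $j$ is at most $J$ and arises from at most $2m/\eta$ values of $n$. So the old indices contribute at most $C\eta^{-1}m^{3/2}\sqrt{\ln(2+T/m)}$.\qed

\noindent{\bf Proof of Proposition~\ref{p5}: }Fix any policy. Let a subscript $p$ refer to Bernoulli demand with mean $p$, and put $r_t(p)=\E_p[q_p(y_t)]$. Let $\mathrm{TV}_n$ be the total variation distance between $n$ observations under $p$ and under $p'$. Integrating against the common part of the two laws gives Le Cam's bound
\begin{equation}\label{lecam}
r_t(p)+r_t(p')\ge(1-\mathrm{TV}_{t-1})\inf_y\,[q_p(y)+q_{p'}(y)].
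\end{equation}
Pinsker's inequality and the chi-square bound on relative entropy give
\begin{equation}\label{tv}
\mathrm{TV}_n^2\le\frac{n(p-p')^2}{2p'(1-p')}.
\end{equation}
We also use a consequence of (\ref{q}):
\begin{equation}\label{sep}
G_p\le\beta-\varepsilon\text{ and }G_{p'}\ge\beta+\varepsilon\text{ on an interval of length }\ell
\ \Longrightarrow\ q_p+q_{p'}\ge\varepsilon\ell .
\end{equation}

\emph{Step 1: $R^T_*\ge c\sqrt{mT}$.} If $T<m$, take $p=1$ and $p'=0$. By (\ref{lecam}) and (\ref{sep}), $r_1(1)+r_1(0)\ge\beta_0m\ge\beta_0\sqrt{mT}$.

If $T\ge m$, let $\varepsilon=(\beta_0^2/12)\sqrt{m/T}$. Define $p$ and $p'$ by $(1-p)^m=\beta-\varepsilon$ and $(1-p')^m=\beta+\varepsilon$. Then (\ref{sep}) applies on $[0,1)$. For $g\in[\beta_0/2,1-\beta_0/2]$, the function $1-g^{1/m}$ has slope at most $2/(\beta_0m)$ in absolute value, and its values lie in $[\beta_0/(2m),1-\beta_0/2]$. Hence $|p-p'|\le4\varepsilon/(\beta_0m)$ and $p'(1-p')\ge\beta_0^2/(4m)$. By (\ref{tv}), for $n\le T$,
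\[
\mathrm{TV}_n^2\le\frac{32T\varepsilon^2}{\beta_0^4m}<\frac14 .
\]
Summing (\ref{lecam}) over $t$ shows that one of the two regrets is at least $T\varepsilon/4$.

\emph{Step 2: growth of $q$.} Let $w=|y-y^*|\ge4C_0$, and put $\varepsilon=(\beta_0/2)\wedge(w/(4C_0\sqrt m))$. By Lemma~\ref{shape}(c), the set $\{u\le\varepsilon\}$ has measure at most $w/2$. Thus
\begin{equation}\label{growth}
q(y)\ge\frac{\varepsilon w}2\ge c\Big(w\wedge\frac{w^2}{\sqrt m}\Big).
\end{equation}

\emph{Step 3: the logarithmic term.} Let $g_t=(m/\sqrt t)\wedge(m^{3/2}/t)$ and $\delta=1/(8\sqrt t)$. For $p\in[1/4,1/2]$, Lemma~\ref{shape}(b) gives
\[
y^*_{p+\delta}-y^*_p\ge m\delta-C\sqrt m\,\delta-C .
\]
So there are positive $m_0$ and $c_1$, depending only on $\beta$, such that $y^*_{p+\delta}-y^*_p\ge m\delta/2\ge8C_0$ whenever $m\ge m_0$ and $t\le c_1m^2$. In that case every $y$ is at distance at least $m\delta/4$ from one of the two quantiles, and (\ref{growth}) gives $q_p+q_{p+\delta}\ge cg_t$. By (\ref{tv}), $\mathrm{TV}_{t-1}\le1/2$. Therefore
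\[
2\int_{1/4}^{3/4}r_t(p)\,dp\ge\int_{1/4}^{1/2}[r_t(p)+r_t(p+\delta)]\,dp\ge cg_t .
\]
If instead $m<m_0$ or $t>c_1m^2$, then $g_t\le C\sqrt{m/t}$. So in all cases the average of $r_t$ over $[1/4,3/4]$ is at least $cg_t-C\sqrt{m/t}$.

The derivative of $m^{3/2}\ln(1+\sqrt{s/m})$ in $s$ is $m^{3/2}/(2\sqrt{ms}+2s)$. Its integral over $[t-1,t]$ is at most $g_t$: use $s\ge t/2$ when $t\ge2$, and the bound $m/(2\sqrt s)$ when $t=1$. Summing over $t$, we get
\[
R^T_*\ge c\,m^{3/2}\ln\big(1+\sqrt{T/m}\big)-C\sqrt{mT}.
\]
Adding a large enough multiple of the inequality of Step 1 completes the proof.\qed

\noindent{\bf Proof of Theorem~\ref{t2}: }The lower bound is Proposition~\ref{p5}. For the upper bound, use Proposition~\ref{p4} with $\eta=1/2$. Since $\ln(1+z)\ge(z\wedge1)\ln2$ for $z\ge0$, we have $m\sqrt H\le\Psi(m,T)/\ln2$. This settles the case $T\le m$. For $T>m$, Proposition~\ref{p3} gives
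\[
\sum_{n=m}^{T-1}\Lambda_n\le C\big[\sqrt{mT}+m^{3/2}(1+\ln(T/m))\big].
\]
In this range, both $1+\ln(T/m)$ and $\sqrt{\ln(2+T/m)}$ are at most $C\ln(1+\sqrt{T/m})$.\qed

\section{Proofs of Section~\ref{exact}}\label{appC}

Here $m$ is fixed, and the constants in $O(\cdot)$ may depend on $m$ and $\beta$. We use Hoeffding's decomposition (Serfling \cite{S80}, Sections 5.2 and 5.3):
\begin{equation}\label{hajek}
\hat G_n(x)-G(x)=\frac1n\sum_{i=1}^n\zeta(D_i)+\varrho_n,\qquad
\zeta(d)=m\big(\PP[d+D_2+\cdots+D_m\le x]-G(x)\big).
\end{equation}
The two terms are uncorrelated, and $\E[\zeta(D_1)^2]=\omega_f(x)^2$. As the kernel is an indicator, $\E[\varrho_n^2]=O(n^{-2})$ uniformly in $f$ and $x$. Taking $n=m$ in (\ref{hajek}) shows that
\begin{equation}\label{bessel}
\omega_f(x)^2\le m\,G(x)(1-G(x)).
\end{equation}

\noindent{\bf Proof of Proposition~\ref{p6}: }Choose horizons $T\to\infty$ and distributions $f_T$ along which $R^T_{f_T}(\by)/\sqrt T$ tends to the upper limit in question. Passing to a subsequence, assume that $f_T$ converges weakly to some $f$ on $[0,1]$. A subscript $T$ refers to $f_T$, while $G$ and $\omega$ refer to $f$.

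At each continuity point $x$ of $G$, we have $G_T(x)\to G(x)$. We also have $\omega_T(x)\to\omega(x)$. Indeed,
\[
\omega(x)^2=m^2\big(\PP[S\le x,\,S'\le x]-G(x)^2\big),
\]
where $S'$ is obtained from $S$ by resampling $D_2,\ldots,D_m$, and the law of $(S,S')$ converges weakly.

Fix $\eta\in(0,1/2]$. Put $\theta_T(x)=\sqrt T\,u_T(x)$ and
\[
\lambda_T(x)=\frac{\theta_T(x)}T\sum_{n=m}^{T-1}\PP_T[E_n(x)].
\]
Proposition~\ref{p4} gives
\begin{equation}\label{reduce}
R^T_{f_T}(\by)/\sqrt T\le\int_0^m\lambda_T(x)\,dx+o(1).
\end{equation}
By (\ref{max1}) and (\ref{k}), $\PP_T[E_n(x)]\le\exp(-n\,u_T(x)^2/(2m))$. Therefore
\begin{equation}\label{dom}
\lambda_T(x)\le\theta_T(x)\wedge\frac{2m}{\theta_T(x)}\le\sqrt{2m}.
\end{equation}

Fix a continuity point $x$ of $G$ and drop it from the notation. Take a subsequence along which $\lambda_T$ tends to its upper limit, the sign $\chi_T$ is constant, and $\theta_T\to\theta\in[0,\infty]$. If $\theta$ is $0$ or $\infty$, then $\lambda_T\to0$ by (\ref{dom}). This is always so when $G(x)\ne\beta$.

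Let $0<\theta<\infty$. Fix $\xi,s\in(0,1)$, and put $n=\lfloor sT\rfloor$ and $n_0=m\vee\lceil(1-\eta)n\rceil$. For large $T$,
\[
\PP_T[E_n]\le\PP_T\big[\chi_T(\hat G_n-G_T)\ge(1-\xi)u_T\big]+\PP_T\Big[\max_{n_0\le i\le n}|\hat G_i-\hat G_n|\ge\xi u_T\Big].
\]
By (\ref{hajek}) and the central limit theorem for bounded triangular arrays, the first probability tends to $\Phi(-(1-\xi)\theta\sqrt s/\omega)$, read as 0 if $\omega=0$. By Doob's inequality and (\ref{hajek}), the second is at most
\[
\frac{\Var_T(\hat G_{n_0})-\Var_T(\hat G_n)}{\xi^2u_T^2}\ \longrightarrow\ \frac{\omega^2\eta}{(1-\eta)s\xi^2\theta^2}\le\frac{m\eta}{s\xi^2\theta^2},
\]
where we used (\ref{bessel}). A probability does not exceed its square root, so the second probability has upper limit at most $\sqrt{m\eta}/(\xi\theta\sqrt s)$. Now $\lambda_T=\theta_T\int_{m/T}^1\PP_T[E_{\lfloor sT\rfloor}]\,ds$. The reverse Fatou lemma and (\ref{cstar}) give
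\[
\limsup\lambda_T\le\theta\int_0^1\Phi\Big(-\frac{(1-\xi)\theta\sqrt s}\omega\Big)ds+\frac{2\sqrt{m\eta}}\xi\le\frac{c_*\,\omega}{1-\xi}+\frac{2\sqrt{m\eta}}\xi .
\]

Almost every $x$ is a continuity point of $G$. By (\ref{dom}), we may apply the reverse Fatou lemma again, now in (\ref{reduce}). This yields
\[
\lim\frac{R^T_{f_T}(\by)}{\sqrt T}\le\frac{c_*}{1-\xi}\int_{\{G=\beta\}}\omega(x)\,dx+\frac{2m\sqrt{m\eta}}\xi .
\]
Neither the policy nor $f$ depends on $\eta$ or $\xi$. Take $\xi=\eta^{1/4}$ and let $\eta\downarrow0$.\qed

\noindent{\bf Proof of Proposition~\ref{p7}: }For Bernoulli demand with mean $p_k$, we have $\{G=\beta\}=[k,k+1)$. On this interval,
\begin{equation}\label{binom}
\omega_f(x)=m\sqrt{p_k(1-p_k)}\cdot\PP[\mathrm{Bin}(m-1,p_k)=k],
\end{equation}
which is the $k$th term in (\ref{kappa}). So the value $\kappa_m$ is attained, and (\ref{bessel}) gives $\kappa_m^2\le m\beta(1-\beta)$.

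Let $\rho=\beta\vee(1-\beta)$. Take $k=0$ in (\ref{kappa}) if $\rho=\beta$, and $k=m-1$ otherwise. Since $(1-p_0)^m=\beta$ and $p_{m-1}^m=1-\beta$,
\[
\kappa_m^2\ge m^2\rho^2(\rho^{-1/m}-1)\ge m\rho^2\ln(1/\rho)\ge(\ln2)\,m\rho(1-\rho).
\]
The last step holds because $\rho\ln(1/\rho)$ is concave and agrees with $(1-\rho)\ln2$ at $\rho=1/2$ and $\rho=1$.

Now take any $f$. We may assume that the interval $\{G=\beta\}$ has a nonempty interior $(a,a+\ell)$. If $\ell\le1/2$, then (\ref{bessel}) bounds the integral by $\sqrt{m\beta(1-\beta)}/2$. This is less than $\kappa_m$ because $\ln2>1/4$.

Let $\ell>1/2$, and let $\mathcal K$ be the support of $f$. No sum of $m$ points of $\mathcal K$ lies in $(a,a+\ell)$, and there are such sums on both sides of this gap. One can pass from one side to the other by changing a single summand at a time, so $\ell\le1$.

Split $\mathcal K$ into $\mathcal K_0=\mathcal K\cap[0,1/2]$ and $\mathcal K_1=\mathcal K\cap(1/2,1]$. Changing one summand within its class moves the sum by at most $1/2$, which cannot carry it across the gap. The side on which a sum lies therefore depends only on the number of summands in $\mathcal K_1$. Moving a summand from $\mathcal K_0$ to $\mathcal K_1$ increases the sum. Hence there is a $k\in\{0,\ldots,m-1\}$ such that, for every $x$ in the gap, $S\le x$ exactly when at most $k$ summands lie in $\mathcal K_1$. This event has probability $\beta$, so $f(\mathcal K_1)=p_k$ and (\ref{binom}) holds. The integral is at most $\ell\kappa_m\le\kappa_m$.\qed

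\noindent{\bf Proof of Proposition~\ref{p8}: }It suffices to consider large $T$. Let $k$ attain the maximum in (\ref{kappa}). Put $s=\sqrt{p_k(1-p_k)}$, $\delta=\theta_*s/\sqrt T$, and $p_\pm=p_k\pm\delta$. The polynomial $p\mapsto\PP[\mathrm{Bin}(m,p)\le k]$ has derivative $-\kappa_m/s$ at $p_k$. So (\ref{sep}) applies to $p_+$ and $p_-$ on $[k,k+1)$, with
\[
\varepsilon=\theta_*\kappa_m/\sqrt T-O(1/T).
\]

The likelihood ratio of $n$ observations is monotone in $X_n$. Hence, for some threshold $x_n$,
\[
1-\mathrm{TV}_n=\PP_{p_+}[X_n\le x_n]+\PP_{p_-}[X_n>x_n].
\]
For $1\le n<T$, apply (\ref{BE}) to both terms. The standard deviations of one demand are $s(1+O(\delta))$. Replacing them by $s$ changes the normal probabilities by $O(\delta)=O(n^{-1/2})$, uniformly in $x_n$. With $z=(x_n-np_k)/(s\sqrt n)$ and $a=\theta_*\sqrt{n/T}$, we obtain
\[
1-\mathrm{TV}_n\ge1-[\Phi(z+a)-\Phi(z-a)]-O(n^{-1/2})\ge2\Phi(-a)-O(n^{-1/2}),
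\]
since the bracket is largest at $z=0$. By (\ref{lecam}), the average regret of any policy under $p_+$ and $p_-$ is at least
\begin{align*}
\varepsilon\sum_{n=1}^{T-1}\Big[\Phi\big(-\theta_*\sqrt{n/T}\big)-O(n^{-1/2})\Big]
&\ge\varepsilon\Big[\frac{T\psi(\theta_*)}{\theta_*}-O(\sqrt T)\Big]\\
&\ge c_*\kappa_m\sqrt T-O(1).
\end{align*}
This is the claimed bound.\qed

\end{document}
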